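# A Short Proof of Asymptotic Normality in Varying Coefficient Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of the paper *Varying Coefficient Tensor Regression*: the local linear estimators of the constant coefficients, the coefficient functions and their derivatives are jointly asymptotically normal given the design. We subtract the bias before solving the normal equations. The remaining approximation error is then asymptotically orthogonal to the regressors, and the theorem follows from one law of large numbers, proved by a single use of dominated convergence. The proof needs no expansion of the design density, no separate remainder term, no variance bound and no central limit theorem. It gives convergence in total variation under weaker conditions, and it corrects one exponent in the original covariance matrix.

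**Keywords:** Asymptotic normality, Local linear estimator, Tensor regression, Varying-coefficient model

**Mathematics Subject Classification (2020):** 62G08, 62G20

## 1 Introduction

Images and other multiway arrays usually have far more entries than there are subjects, so regression on them begins with a reduction of dimension. One can impose low rank on the coefficient array (Zhou et al., 2013), or cut the covariate array into blocks and extract a few features from each (Miranda et al., 2018). The paper *Varying Coefficient Tensor Regression*, cited below as VCTR, takes the second route and lets the coefficients depend on an index such as age. Its main result, Theorem 1, gives the limit law of the basic local linear estimator. That theorem is our subject. The later theorems of VCTR concern a second-stage estimator and a penalized estimator, which we do not discuss.

After feature extraction, the model is a partially linear version of the varying coefficient model of Hastie and Tibshirani (1993). Local polynomial estimation in such models was studied by Fan and Zhang (1999), Cai et al. (2000) and Zhang et al. (2002). Limit theorems of the present type are well established. Close relatives appear in Li and Liang (2008) and, for quantile regression, in Kai et al. (2011, Theorem 2.1).

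The proof in VCTR follows the conditional moment calculations of Ruppert and Wand (1994) and Fan and Gijbels (1996), and it takes several pages. The most economical earlier proofs that we know first rescale the slope by the bandwidth, and then treat the Gram matrix, the bias, the Taylor remainder and the noise in turn. This scheme is used by Cai et al. (2000) and is laid out step by step by Hallin et al. (2004, Sections 2.2–3.1). Those papers allow dependent data, so Table 1 counts only the work that remains when the data are independent.

**Table 1:** Work needed in the three proofs.

| Term | VCTR | Standard scheme | This paper |
|---|---|---|---|
| Gram matrix | Expand in $h$; invert a block matrix depending on $h$ | Compute means and bound variances | Lemma 1 |
| Bias | Expand in $h$; multiply by that inverse | Compute a limit vector; multiply by the inverse Gram matrix | Lemma 1, with limit zero |
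| Taylor remainder | Bound its mean and variance | Bound it separately | No separate term |
| Noise | Expand a second Gram matrix; multiply three block matrices | Compute a variance; apply a central limit theorem unless the errors are normal | Lemma 1 |

Two observations give the shorter proof. First, once the claimed bias is moved into the parameter, the approximation error is asymptotically a multiple of $u^2-\mu_2$, where $\mu_2$ is the second moment of the kernel. This polynomial is orthogonal to $1$ and $u$ under the kernel, so the error drops out of the normal equations. Second, the characteristic function of a local average has an explicit form to which dominated convergence applies. This allows integrands that change with the sample size, so the Taylor remainder never has to be split off.

The ingredients are classical, and our contribution is their combination. Centering a local fit at its population counterpart is a familiar device; see, for example, Guerre and Sabbah (2012). Lemma 1 joins the characteristic function proof of Khinchin's weak law (van der Vaart, 1998, Chapter 2) to the usual change of variable of kernel smoothing (Parzen, 1962). The rescaling of the slope and the sandwich form of the covariance come from the works cited above.

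Section 2 recalls the model and the estimator. Section 3 states the theorem and compares it with the original statement. The complete proof is in Section 4.1 of the Appendix, and Section 4.2 contains supplements that the proof does not use.

## 2 Methodology

### 2.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and use dots for derivatives. For a kernel $K$, let $\mu_j=\int u^jK(u)\,du$ and $\nu_j=\int u^jK^2(u)\,du$. The total variation distance is $d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|$. It is unchanged by invertible linear maps and does not increase on passing to marginals.

The proof uses two textbook facts (van der Vaart, 1998, Chapter 2).

* *Lévy's continuity theorem, for a constant limit.* If $\mathrm E e^{\mathrm i\lambda\xi_n}\to e^{\mathrm i\lambda m}$ for every real $\lambda$, then $\xi_n\xrightarrow{p}m$.
* *Scheffé's lemma.* Pointwise convergence of probability densities to a probability density implies convergence in total variation. In particular, $(\mathbf m,\mathbf V)\mapsto N(\mathbf m,\mathbf V)$ is continuous in total variation wherever $\mathbf V$ is positive definite.

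### 2.2 The partitioned varying-coefficient model

In VCTR the tensor covariates are cut into $S$ blocks, and each block is given a rank-$R$ CP decomposition. The loadings of subject $i$ form a matrix $\mathbf X_i^*\in\mathbb R^{R\times S}$, whose coefficient is a matrix function $\mathbf A^*$ on $[0,1]$. Put $q=RS$, $\mathbf v_i=\mathrm{vec}(\mathbf X_i^*)$ and $\mathbf a=\mathrm{vec}(\mathbf A^*)$. The asymptotic theory of VCTR is carried out in the model

$$y_i=\mathbf z_i^\top\boldsymbol\beta^*+\mathbf v_i^\top\mathbf a(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathbf z_i\in\mathbb R^p$, $t_i\in[0,1]$, and $p$ and $q$ are fixed. Write $\mathbf w_i=(\mathbf z_i^\top,\mathbf v_i^\top)^\top$, and let $\mathcal D=\{(t_i,\mathbf w_i):i\le n\}$ be the design. Given $\mathcal D$, the errors are independent $N(0,\sigma^2)$ with $\sigma>0$.

### 2.3 Local linear estimation

Fix $t\in(0,1)$ and a bandwidth $h=h_n$. Set $u_i=(t_i-t)/h$ and $\tilde{\mathbf v}_i=(\mathbf w_i^\top,(t_i-t)\mathbf v_i^\top)^\top$. The estimator and its target are

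$$\hat{\boldsymbol\theta}=\begin{bmatrix}\hat{\boldsymbol\beta}\\ \hat{\mathbf a}\\ \hat{\mathbf d}\end{bmatrix}=\arg\min_{\boldsymbol\theta}\sum_{i=1}^nK(u_i)\,(y_i-\tilde{\mathbf v}_i^\top\boldsymbol\theta)^2,\qquad \boldsymbol\theta^*=\begin{bmatrix}\boldsymbol\beta^*\\ \mathbf a(t)\\ \dot{\mathbf a}(t)\end{bmatrix}.\tag{2}$$

In the notation of VCTR, $\hat{\mathbf a}=\mathrm{vec}(\hat{\mathbf A}^\dagger(t))$. We set $\hat{\boldsymbol\theta}=\mathbf 0$ if the minimizer is not unique. The proof shows that this has probability tending to zero.

## 3 Asymptotic theory

Let $\mathbf w=(\mathbf z^\top,\mathbf v^\top)^\top$ be a generic copy of $\mathbf w_i$, and write

$$\boldsymbol\Omega=\mathrm E(\mathbf w\mathbf w^\top)=\begin{bmatrix}\Omega_{\mathbf z}&\Omega_{\mathbf{zv}}\\ \Omega_{\mathbf{vz}}&\Omega_{\mathbf v}\end{bmatrix},\qquad \tilde\Omega_{\mathbf v}=\Omega_{\mathbf v}-\Omega_{\mathbf{vz}}\Omega_{\mathbf z}^{-1}\Omega_{\mathbf{zv}}.$$

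We work under four conditions.

**(A1)** The pairs $(t_i,\mathbf w_i)$ are i.i.d., and $t_i$ is independent of $\mathbf w_i$. The density $f$ of $t_i$, extended by zero outside $[0,1]$, is bounded, and it is continuous and positive at $t$.

**(A2)** $K$ is a bounded symmetric probability density with $\int|u|^3K(u)\,du<\infty$.

**(A3)** $\mathbf a$ is bounded and measurable on $[0,1]$, and twice differentiable at $t$.

**(A4)** $\mathrm E\|\mathbf w\|^2<\infty$, and $\boldsymbol\Omega$ is positive definite.

These follow from the sampling model and conditions (C1)–(C4) of VCTR, together with the finiteness of $\mu_4$, which appears in the statement of their theorem. The original conditions also require two continuous derivatives of $f$, three of $\mathbf a$, a kernel with bounded derivative, and bounded covariates.

### 3.1 Asymptotic properties of the local linear estimator

The normal law in the original theorem has a covariance matrix that depends on $h$. We make such a statement precise by proving that the total variation distance between the two laws tends to zero. This implies convergence in distribution after any linear rescaling under which the covariance matrices converge.

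**Theorem 1** *Assume (A1)–(A4), and let $h\to0$, $nh\to\infty$ and $nh^5=O(1)$. Fix any $\mathbf c\in\mathbb R^q$ and $\mathbf C\in\mathbb R^{(p+q)\times q}$, and put*

$$\mathbf b_h=\frac{h^2}{2}\begin{bmatrix}\mathbf 0_p\\ \mu_2\ddot{\mathbf a}(t)\\ \mathbf c\end{bmatrix},\qquad \boldsymbol\Sigma_h=\frac{\sigma^2}{f(t)}\begin{bmatrix}\nu_0\boldsymbol\Omega^{-1}&\mathbf C\\ \mathbf C^\top&h^{-2}\mu_2^{-2}\nu_2\Omega_{\mathbf v}^{-1}\end{bmatrix}.$$

*Then $\boldsymbol\Sigma_h$ is positive definite for small $h$, and*

$$d_{\rm TV}\Big(\mathrm{Law}\big\{\sqrt{nh}\,(\hat{\boldsymbol\theta}-\boldsymbol\theta^*-\mathbf b_h)\,\big|\,\mathcal D\big\},\ N(\mathbf 0,\boldsymbol\Sigma_h)\Big)\xrightarrow{p}0.\tag{3}$$

*In particular, both conditionally on $\mathcal D$ (in probability) and unconditionally,*

$$\sqrt{nh}\,\Big\{\hat{\mathbf a}-\mathbf a(t)-\tfrac12\mu_2h^2\ddot{\mathbf a}(t)\Big\}\xrightarrow{d}N\Big(\mathbf 0,\frac{\nu_0\sigma^2}{f(t)}\tilde\Omega_{\mathbf v}^{-1}\Big).\tag{4}$$

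Equation (27) of VCTR is (4). Their equation (26), with the correction in Remark 1, is (3) for the particular choice

$$\mathbf c=-\frac{\dot f(t)}{f(t)}\Big(\frac{\mu_4}{\mu_2}-\mu_2\Big)\ddot{\mathbf a}(t),\qquad \mathbf C=-\nu_0\frac{\dot f(t)}{f(t)}\,\boldsymbol\Omega^{-1}\begin{pmatrix}\Omega_{\mathbf{zv}}\\ \Omega_{\mathbf v}\end{pmatrix}\Omega_{\mathbf v}^{-1}.\tag{5}$$

Much of the original proof is spent on finding (5). Theorem 1 shows that these two quantities have no effect on the normal approximation.

**Remark 1** VCTR prints $\mu_2^{-1}$ in the last diagonal block of $\boldsymbol\Sigma_h$, where we have $\mu_2^{-2}$. A factor is lost in the last equality of their equation (38), in the product of $\mu_2^{-1}\nu_2\mathbf I$ and $h^{-2}\mu_2^{-1}\Omega_{\mathbf v}^{-1}f(t)^{-1}$. By (3), the limit law of $\sqrt{nh^3}\{\hat{\mathbf d}-\dot{\mathbf a}(t)\}$ has covariance $\sigma^2\mu_2^{-2}\nu_2\Omega_{\mathbf v}^{-1}/f(t)$, so the printed block is correct only when $\mu_2=1$. The corrected constant agrees with Hallin et al. (2004, Theorem 3.1).

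**Remark 2** VCTR does not explicitly exclude $t\in\{0,1\}$. The restriction to interior points is necessary, because the limiting covariance of $\hat{\boldsymbol\beta}$ doubles at an endpoint. Remark 3 verifies this.

### 3.2 Asymptotic properties of the lower-order moments

One may ask separately whether (5) describes the conditional moments of the estimator. This is not needed for the limit law, but the same calculation answers it. For ordinary nonparametric regression, the bias formula below is classical (Ruppert and Wand, 1994; Fan and Gijbels, 1996).

**Proposition 1** *In addition to (A1)–(A4), suppose that $\dot f(t)$ and $\dddot{\mathbf a}(t)$ exist and that $\mathrm E\|\mathbf w\|^4$, $\mu_4$ and $\nu_6$ are finite. Let $h\to0$ and $nh^3\to\infty$. With $\mathbf c$ and $\mathbf C$ as in (5),*

$$nh\,\mathrm{Cov}\left\{\begin{bmatrix}\hat{\boldsymbol\beta}\\ \hat{\mathbf a}\end{bmatrix},\hat{\mathbf d}\ \middle|\ \mathcal D\right\}\xrightarrow{p}\frac{\sigma^2\mathbf C}{f(t)},\qquad \frac{\mathrm E(\hat{\mathbf d}\mid\mathcal D)-\dot{\mathbf a}(t)}{h^2}\xrightarrow{p}-\frac{\mathbf c}{2}+\frac{\mu_4}{6\mu_2}\dddot{\mathbf a}(t).$$

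Thus the off-diagonal block in VCTR is the true limiting cross-covariance. Their centering $h^2\mathbf c/2$ of the slope is valid in the limit theorem, but it is not in general the leading bias.

## 4 Appendix: Proof of asymptotic theory

### 4.1 Asymptotics of the local linear estimator

For a scalar, vector or matrix function $g(u,\mathbf w)$, define the local average

$$M_n(g)=\frac1{nh}\sum_{i=1}^ng(u_i,\mathbf w_i).$$

**Lemma 1** *Assume (A1), $h\to0$ and $nh\to\infty$. Let $g_n$ be measurable functions such that $g_n\to g$ pointwise and $|g_n|\le G$ entrywise, where $\int\mathrm EG(u,\mathbf w)\,du<\infty$. Then*

$$M_n(g_n)\xrightarrow{p}m:=f(t)\int\mathrm Eg(u,\mathbf w)\,du.$$

**Proof of Lemma 1:** It suffices to treat scalar functions. The variable $u_i$ has density $hf(t+hu)$ and is independent of $\mathbf w_i$. Hence, for real $\lambda$,

$$\mathrm Ee^{\mathrm i\lambda M_n(g_n)}=\Big(1+\frac{\zeta_n}{n}\Big)^n,\qquad \zeta_n=\int\mathrm E\Big[nh\big\{e^{\mathrm i\lambda g_n(u,\mathbf w)/(nh)}-1\big\}f(t+hu)\Big]\,du.$$

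The expression in square brackets tends to $\mathrm i\lambda g(u,\mathbf w)f(t)$. Since $|e^{\mathrm is}-1|\le|s|$, its modulus is at most $|\lambda|\,G(u,\mathbf w)\sup f$. Dominated convergence gives $\zeta_n\to\mathrm i\lambda m$. The characteristic function therefore tends to $e^{\mathrm i\lambda m}$, and Lévy's theorem applies. $\square$

**Proof of Theorem 1:** Let $\mathbf H=\mathrm{diag}(\mathbf I_{p+q},h\mathbf I_q)$, $\mathbf x=\mathbf x(u,\mathbf w)=(\mathbf w^\top,u\mathbf v^\top)^\top$ and $\mathbf x_i=\mathbf x(u_i,\mathbf w_i)$. Then $\tilde{\mathbf v}_i=\mathbf H\mathbf x_i$, so $\mathbf H\hat{\boldsymbol\theta}$ is the weighted least squares coefficient of $y_i$ on $\mathbf x_i$.

*Step 1: the exact law.* Define

$$\mathbf r_n(u)=\frac{\mathbf a(t+hu)-\mathbf a(t)-hu\,\dot{\mathbf a}(t)}{h^2}-\frac{\mu_2\ddot{\mathbf a}(t)+hu\,\mathbf c}{2}$$

when $t+hu\in[0,1]$, and $\mathbf r_n(u)=\mathbf 0$ otherwise. Model (1) can then be rewritten, without approximation, as

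$$y_i=\mathbf x_i^\top\mathbf H(\boldsymbol\theta^*+\mathbf b_h)+h^2\,\mathbf v_i^\top\mathbf r_n(u_i)+\epsilon_i.$$

Put

$$\mathbf S_n=M_n(K\mathbf x\mathbf x^\top),\qquad \mathbf T_n=M_n(K^2\mathbf x\mathbf x^\top),\qquad \mathbf e_n=M_n(K\mathbf x\mathbf v^\top\mathbf r_n).$$

The normal equations become

$$\mathbf S_n\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta^*-\mathbf b_h)=h^2\mathbf e_n+\frac1{nh}\sum_{i=1}^nK(u_i)\mathbf x_i\epsilon_i.$$

The errors are normal given $\mathcal D$, so whenever $\mathbf S_n$ is invertible,

$$\sqrt{nh}\,\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta^*-\mathbf b_h)\ \big|\ \mathcal D\ \sim\ N\Big(\sqrt{nh^5}\,\mathbf S_n^{-1}\mathbf e_n,\ \sigma^2\mathbf S_n^{-1}\mathbf T_n\mathbf S_n^{-1}\Big).\tag{6}$$

*Step 2: the three averages.* Taylor's theorem at $t$ gives $\mathbf r_n(u)\to\frac12(u^2-\mu_2)\ddot{\mathbf a}(t)$ for every $u$. The ratio $\|\mathbf a(s)-\mathbf a(t)-(s-t)\dot{\mathbf a}(t)\|/(s-t)^2$ is bounded near $t$ by the same theorem, and on the rest of $[0,1]$ because $\mathbf a$ is bounded. Thus $\|\mathbf r_n(u)\|\le L(1+u^2)$ for a constant $L$.

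All three integrands are therefore dominated by a constant multiple of $K(u)(1+|u|)^3\|\mathbf w\|^2$, which is integrable by (A2) and (A4). Lemma 1 gives

$$\mathbf S_n\xrightarrow{p}f(t)\,\mathrm{diag}(\boldsymbol\Omega,\mu_2\Omega_{\mathbf v}),\qquad \mathbf T_n\xrightarrow{p}f(t)\,\mathrm{diag}(\nu_0\boldsymbol\Omega,\nu_2\Omega_{\mathbf v}),\qquad \mathbf e_n\xrightarrow{p}\mathbf 0.\tag{7}$$

The off-diagonal blocks vanish because $\mu_1=\nu_1=0$. The last limit vanishes because $\mathbf x$ is affine in $u$ and

$$\int(u^2-\mu_2)K(u)\,du=\int u\,(u^2-\mu_2)K(u)\,du=0.$$

*Step 3: conclusion.* By (7), $\mathbf S_n$ is invertible with probability tending to one. Since $nh^5=O(1)$, the mean in (6) tends to zero in probability. The covariance tends in probability to the positive definite matrix

$$\boldsymbol\Sigma=\frac{\sigma^2}{f(t)}\,\mathrm{diag}\big(\nu_0\boldsymbol\Omega^{-1},\ \mu_2^{-2}\nu_2\Omega_{\mathbf v}^{-1}\big).$$

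Also $\mathbf H\boldsymbol\Sigma_h\mathbf H=\boldsymbol\Sigma+O(h)$, so $\boldsymbol\Sigma_h$ is positive definite for small $h$. By Scheffé's lemma, both the law (6) and $N(\mathbf 0,\mathbf H\boldsymbol\Sigma_h\mathbf H)$ approach $N(\mathbf 0,\boldsymbol\Sigma)$ in total variation, the former in probability. Applying $\mathbf H^{-1}$ to these two laws proves (3).

The lower right $q\times q$ block of $\boldsymbol\Omega^{-1}$ is the inverse Schur complement $\tilde\Omega_{\mathbf v}^{-1}$. Taking the marginal of $\hat{\mathbf a}$ in (3) therefore gives (4) conditionally. Since $d_{\rm TV}\le1$, averaging over $\mathcal D$ gives it unconditionally. $\square$

### 4.2 Endpoints, other error laws and lower-order moments

**Remark 3** Let $t=0$, with $f$ right continuous and positive there. The proof of Lemma 1 applies with the integral taken over $u>0$. In $\mathbf x$, replace $u\mathbf v$ by $(u-\bar u)\mathbf v$, where $\bar u=2\int_0^\infty uK(u)\,du$. This does not change $\hat{\boldsymbol\beta}$, and it makes the limit of $\mathbf S_n$ block diagonal and invertible.

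The leading blocks of $\mathbf S_n$ and $\mathbf T_n$ now tend to $f(0)\boldsymbol\Omega/2$ and $f(0)\nu_0\boldsymbol\Omega/2$. The leading block of $\sigma^2\mathbf S_n^{-1}\mathbf T_n\mathbf S_n^{-1}$ therefore tends to $2\sigma^2\nu_0\boldsymbol\Omega^{-1}/f(0)$, which proves the claim in Remark 2. The case $t=1$ is symmetric.

**Remark 4** Normality of the errors is not needed for the weak limit. Suppose that they are i.i.d. and independent of $\mathcal D$, with mean zero and variance $\sigma^2$. For $\delta>0$, the conditional Lindeberg sum of the vectors $(nh)^{-1/2}K(u_i)\mathbf x_i\epsilon_i$ is $M_n(g_n)$, where

$$g_n=K^2\|\mathbf x\|^2\,\mathrm E_\epsilon\big[\epsilon^2\,I\{K\|\mathbf x\|\,|\epsilon|>\delta\sqrt{nh}\}\big].$$

Here $g_n\to0$ and $0\le g_n\le\sigma^2K^2\|\mathbf x\|^2$, so $M_n(g_n)\xrightarrow{p}0$ by Lemma 1. Every subsequence has a further subsequence along which (7) and these limits, for rational $\delta$, hold almost surely.

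The Lindeberg–Feller theorem states that sums of independent centered vectors with convergent total covariance and vanishing Lindeberg sums converge to the centered normal law with that covariance. Applied along these subsequences, it gives $\sqrt{nh}\,\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta^*-\mathbf b_h)\xrightarrow{d}N(\mathbf 0,\boldsymbol\Sigma)$ conditionally on $\mathcal D$, in probability.

**Proof of Proposition 1:** We use (6) and (7), neither of which requires $nh^5=O(1)$, with the last block of $\mathbf b_h$ set to zero. Subscripts $1$ and $2$ denote blocks of sizes $p+q$ and $q$, and we suppress $n$ in block notation. Write $\mathbf P=\mathbf S_n^{-1}$ and $\mathbf J=(\mathbf 0,\mathbf I_q)^\top$, so that $\mathrm E(\mathbf w\mathbf v^\top)=\boldsymbol\Omega\mathbf J$.

Let $g$ be a scalar function that is odd in $u$, with $\int\mathrm E\{(1+|u|)|g|+g^2\}\,du<\infty$. Then $h^{-1}M_n(g)$ has variance $O(1/(nh^3))$ and mean

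$$\int\mathrm Eg(u,\mathbf w)\,\frac{f(t+hu)-f(t)}{h}\,du.$$

The difference quotient is bounded by a constant times $|u|$, because $f$ is bounded and differentiable at $t$. Dominated convergence and Chebyshev's inequality give

$$h^{-1}M_n(g)\xrightarrow{p}\dot f(t)\int u\,\mathrm Eg(u,\mathbf w)\,du.\tag{8}$$

In particular, $h^{-1}\mathbf S_{12}\xrightarrow{p}\dot f(t)\mu_2\boldsymbol\Omega\mathbf J$ and $h^{-1}\mathbf T_{12}\xrightarrow{p}\dot f(t)\nu_2\boldsymbol\Omega\mathbf J$. Put $\mathbf Q=\dot f(t)f(t)^{-2}\mathbf J\Omega_{\mathbf v}^{-1}$. Since $\mathbf P_{12}=-\mathbf S_{11}^{-1}\mathbf S_{12}\mathbf P_{22}$, we have $h^{-1}\mathbf P_{12}\xrightarrow{p}-\mathbf Q$. By (6), $nh/\sigma^2$ times the conditional cross-covariance equals

$$h^{-1}\big(\mathbf P_{11}\mathbf T_{11}\mathbf P_{12}+\mathbf P_{11}\mathbf T_{12}\mathbf P_{22}+\mathbf P_{12}\mathbf T_{22}\mathbf P_{22}\big)+O_p(h^2)\xrightarrow{p}\Big(-\nu_0+\frac{\nu_2}{\mu_2}-\frac{\nu_2}{\mu_2}\Big)\mathbf Q=\frac{\mathbf C}{f(t)}.$$

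For the bias, write $\mathbf r_n(u)=\frac12(u^2-\mu_2)\ddot{\mathbf a}(t)+h\boldsymbol\rho_n(u)$ when $t+hu\in[0,1]$, and set $\boldsymbol\rho_n(u)=\mathbf 0$ otherwise. As in Step 2, Taylor's theorem gives $\boldsymbol\rho_n(u)\to u^3\dddot{\mathbf a}(t)/6$, with $\|\boldsymbol\rho_n(u)\|$ at most a constant times $|u|^3$. Apply (8) to the first term of $\mathbf r_n$ and Lemma 1 to the second. This yields

$$h^{-1}\mathbf e_2\xrightarrow{p}\Omega_{\mathbf v}\Big\{\tfrac12\dot f(t)(\mu_4-\mu_2^2)\ddot{\mathbf a}(t)+\tfrac16f(t)\mu_4\dddot{\mathbf a}(t)\Big\}.$$

By (6), the conditional bias of $\hat{\mathbf d}$ divided by $h^2$ is $h^{-1}\mathbf P_{21}\mathbf e_1+\mathbf P_{22}\,h^{-1}\mathbf e_2$. The first term is $o_p(1)$, and $\mathbf P_{22}\xrightarrow{p}\{f(t)\mu_2\Omega_{\mathbf v}\}^{-1}$. This gives the stated limit. $\square$

## References

Zongwu Cai, Jianqing Fan, and Qiwei Yao. Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association*, 95(451):941–956, 2000.

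Jianqing Fan and Irène Gijbels. *Local Polynomial Modelling and Its Applications*. Chapman & Hall, 1996.

Jianqing Fan and Wenyang Zhang. Statistical estimation in varying coefficient models. *The Annals of Statistics*, 27(5):1491–1518, 1999.

Emmanuel Guerre and Camille Sabbah. Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory*, 28(1):87–129, 2012.

Marc Hallin, Zudi Lu, and Lanh T. Tran. Local linear spatial regression. *The Annals of Statistics*, 32(6):2469–2500, 2004.

Trevor Hastie and Robert Tibshirani. Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55(4):757–779, 1993.

Bo Kai, Runze Li, and Hui Zou. New efficient estimation and variable selection methods for semiparametric varying-coefficient partially linear models. *The Annals of Statistics*, 39(1):305–332, 2011.

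Runze Li and Hua Liang. Variable selection in semiparametric regression modeling. *The Annals of Statistics*, 36(1):261–286, 2008.

Michelle F. Miranda, Hongtu Zhu, and Joseph G. Ibrahim. TPRM: Tensor partition regression models with applications in imaging biomarker detection. *The Annals of Applied Statistics*, 12(3):1422–1450, 2018.

Emanuel Parzen. On estimation of a probability density function and mode. *The Annals of Mathematical Statistics*, 33(3):1065–1076, 1962.

David Ruppert and Matt P. Wand. Multivariate locally weighted least squares regression. *The Annals of Statistics*, 22(3):1346–1370, 1994.

Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[VCTR] *Varying Coefficient Tensor Regression*. Manuscript, with accompanying code at `https://github.com/JasonHe95/VCTR`.

Wenyang Zhang, Sik-Yum Lee, and Xinyuan Song. Local polynomial fitting in semivarying coefficient model. *Journal of Multivariate Analysis*, 82(1):166–188, 2002.

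Hua Zhou, Lexin Li, and Hongtu Zhu. Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association*, 108(502):540–552, 2013.
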